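# ON THE LIMITS OF ADAPTATION IN DIVERGENCE FOR NONPARAMETRIC DISTRIBUTION ESTIMATES

Claude

*Autonomous unpublished manuscript*

We study the estimation of $\beta$-Hölder densities on the unit cube of $\mathbb R^d$ which need not be bounded away from zero. The error is a Csiszár divergence $D_\phi(P,\widehat P_n)$, where $\phi$ is finite at 0, smooth with positive curvature at 1, and of polynomial growth with index $\alpha$. On Hölder balls of sufficiently large radius, the minimax risk is of order $n^{-\beta/(\beta+d)}$ for every such $\phi$. A single estimate can attain this order for all $\beta$ in a given interval $(0,B]$ if and only if $\alpha\le2$. For $\alpha>2$, every estimate which is optimal at $\beta=B$ loses a power of $n$ at small $\beta$, and for $\alpha\le3$ we determine the least possible power. We also show that an oracle inequality over piecewise polynomial approximation classes is attainable if and only if $\phi(t)=O(t^2)$.

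Keywords: Barron estimates, Divergences of Csiszár, Expected divergence errors, Minimax rates, Adaptive estimation, Oracle inequalities

AMS Classification: 62B10, 62C20, 62G07, 62G20

## 1 Introduction, basic concepts and auxiliary results

Let $Q$ be the Lebesgue measure on $\mathcal X=[0,1)^d$, and let $X_1,\dots,X_n$ be independent observations from a distribution $P$ with density $p=dP/dQ$. The error of an estimate $\widehat P_n$ with density $\widehat p_n$ is measured by the divergence of Csiszár (1967),

$$D_\phi(P,\widehat P_n)=\int\widehat p_n\,\phi\left(\frac{p}{\widehat p_n}\right)dQ .$$

Randomized estimates are allowed, and so are estimates not dominated by $Q$, with the usual conventions (Liese and Vajda (1987)). Replacing $P$ and $\widehat P_n$ by their restrictions to a finite partition gives a *reduced* divergence, which never exceeds the full one. The penalty for underestimating $p$ is governed by the *index*

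$$\alpha=\limsup_{t\to\infty}\frac{\ln\phi(t)}{\ln t}.$$

| $\phi(t)$ | Name | Index |
|---|---|---|
| $(\sqrt t-1)^2$ | Squared Hellinger distance | 1 |
| $(t-1)^2/(t+1)$ | Squared Le Cam distance | 1 |
| $t\ln t-t+1$ | Information divergence | 1 |
| $(t-1)^2$ | $\chi^2$-divergence | 2 |
| $\dfrac{t^a-1-a(t-1)}{a(a-1)},\ a>1$ | Power divergence of order $a$ | $a$ |

Table 1: Some divergences covered by this paper, and their indices.

Barron (1988) and Barron et al. (1992) obtained consistency in the information divergence by mixing a histogram with the reference measure. Györfi et al. (1998) treated the $\chi^2$-divergence and found the rate $n^{-2/3}$ for regular densities. The tuning of the estimate was studied by Vajda and van der Meulen (2001). Berlinet et al. (1998) proved consistency for general $\phi$ under the growth condition $t\phi(1/t)+\phi(t)=O(t^2)$. Hobza (preprint) admitted arbitrary polynomial growth, but for reduced divergences and with a lower bound on the cell probabilities. This raises the question whether quadratic growth is a real boundary for estimation in the full divergence.

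We answer this question for Hölder densities without a positive lower bound. If the smoothness is known, there is no such boundary: all divergences in our class have the same minimax rate. If the smoothness is unknown, the index 2 is exactly the boundary, for Barron estimates and for all others.

The reason is the following. An estimate which is optimal for smooth densities can put only little mass on a region containing few observations. A rougher density can hide narrow peaks in that region. Peaks of total mass $t$ which exceed the estimate by a factor $R$ cost about $t\phi(R)/R$, and this is affordable only up to index 2.

For the Hellinger distance, the slower rate caused by small densities goes back to Birgé (1986). For the information divergence it can be derived by the covering method of Yang and Barron (1999); see also Bilodeau et al. (2023). We claim no novelty for these two losses. For finite alphabets, the minimax $\chi^2$-risk was studied by Kamath et al. (2015). Under the Hellinger and $L_p$ losses, adaptation to smoothness typically costs at most a logarithmic factor (Barron et al. (1999), Goldenshluger and Lepski (2014)). To our knowledge, the rates for $\alpha>1$, the boundary $\alpha=2$ and the polynomial price beyond it are new.

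Several tools are adapted from earlier work. The selection of the scale follows Lepski (1991). Lemma 2 uses Hellinger entropy and pointwise domination in a convex set, in the spirit of the ratio covers of Compton et al. (2026). The repeated halving in Lemma 3 resembles the outlier removal of Dunagan and Vempala (2004). Centered Pearson statistics are standard in testing (Acharya et al. (2015)). Hiding a perturbation by a birthday argument is also a known device (see e.g. Bousquet et al. (2019)). The main new step is Lemma 3. It bounds the part of the full $\chi^2$-divergence coming from large density ratios by a reduced divergence, which can be estimated.

We now fix the notation. Let $\|p\|_\beta$ be the maximum of the supremum norms of the partial derivatives of $p$ of orders $0,\dots,\lceil\beta\rceil-1$ and of the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of the highest order. Throughout, $B>0$ is fixed and $0<\beta\le B$. Put

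$$\mathbb F(\beta,L)=\{P:\|p\|_\beta\le L\},\qquad \gamma=\frac{\beta}{\beta+d},\qquad\Gamma=\frac{B}{B+d},$$

$$\mathcal R(\widehat P_n,\beta)=\sup_{P\in\mathbb F(\beta,L)}\mathsf E\,D_\phi(P,\widehat P_n).$$

Fix a density $g$ which is infinitely differentiable on the closed cube and vanishes on $\mathcal X_0=[0,1/2)^d$. Put $L_0=2+\sup_{\beta\le B}\|g\|_\beta$. For $L\ge L_0$ the classes thus contain densities with zeros.

The numbers $2^{jd}$, $j=0,1,\dots$, are called *scales*. For a scale $m$, let $\mathcal P_m$ be the partition of $\mathcal X$ into $m$ congruent cubes. Put $N=n/3$ and let $\mathcal M_n$ be the set of scales in $[N^{1-\Gamma},N]$. Let $V$ be the space of polynomials of degree at most $\lceil B\rceil-1$, and let $r=\dim V$. Define

$$\varepsilon_m(p)=\min_f\,\sup_x\left(\sqrt{p(x)}-\sqrt{f(x)}\right)^2,\qquad \mathbb G_{n,m}=\{P:\varepsilon_m(p)\le m/n\},$$

where $f$ runs over the nonnegative functions which agree with a member of $V$ on each cube of $\mathcal P_m$. Clearly $\varepsilon_m(p)$ is nonincreasing in $m$. Taylor polynomials, shifted upwards to be nonnegative, show that

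$$\varepsilon_m(p)\le Cm^{-\beta/d}\quad\text{for } P\in\mathbb F(\beta,L).\tag{1}$$

We write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ for arbitrary nonnegative $f,f'$. Positive constants $C,c$ never depend on $n$, on the scales or on $P$, and $n$ is always sufficiently large. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$, uniformly in the distributions and scales considered.

The following form of Auerbach's lemma will be used twice.

**Lemma 1** *Every nonempty compact set $K\subset V$ contains $f_1,\dots,f_k$, $k\le r$, such that each $f\in K$ equals $\sum c_if_i$ with all $|c_i|\le1$.*

**Proof.** Among the bases of the linear span of $K$ contained in $K$, take one with the largest absolute determinant, and apply Cramer's rule. □

## 2 Main results

**$\phi$-assumptions.** The function $\phi$ is finite, continuous and convex on $[0,\infty)$ and twice continuously differentiable near 1. Further, $\phi(1)=\phi'(1)=0$, $\phi''(1)>0$ and $\alpha<\infty$.

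If $\phi(t)=O(t^a)$ as $t\to\infty$, these assumptions imply, for every fixed $T>1$,

$$c(\sqrt t-1)^2\le\phi(t)\le C(\sqrt t-1)^2+Ct^a\,\boldsymbol I(t>T).\tag{2}$$

**Theorem 1** *If $\phi$ satisfies the $\phi$-assumptions and $L\ge L_0$, then for every $0<\beta\le B$*

$$\inf_{\widehat P_n}\mathcal R(\widehat P_n,\beta)\asymp n^{-\beta/(\beta+d)}.$$

Accordingly, we call $\widehat P_n$ *optimal at $\beta$* if $\mathcal R(\widehat P_n,\beta)=O(n^{-\gamma})$. Below we construct an estimate $\widetilde P_n$ which depends on $d$ and $B$, but not on $\beta$, $L$ or $\phi$.

**Theorem 2** *Let $\phi$ satisfy the $\phi$-assumptions and let $L\ge L_0$. An estimate optimal at every $\beta\in(0,B]$ exists if and only if $\alpha\le2$, and in this case $\widetilde P_n$ is such an estimate. If $\alpha>2$, put*

$$\beta_c=\max\left\{\frac{(\alpha-2)B}{2\alpha-3},\ \frac{(\alpha-2)B-d}{\alpha-1}\right\}.$$

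*Then an estimate optimal at $B$ is not optimal at any $\beta<\beta_c$. If $2<\alpha<3$, then $\widetilde P_n$ is optimal at every $\beta\in(\beta_c,B]$.*

The next theorem quantifies the loss. For $a\ge2$ define

$$\begin{aligned}
\theta_1(a)&=1-(a-1)(\Gamma-\gamma),\\
\theta_2(a)&=\Gamma-(a-1)\big(\Gamma-(2-\Gamma)\gamma\big),\\
\theta_3(a)&=\gamma-(a-3)(\Gamma-\gamma).
\end{aligned}$$

Write $\theta_i=\theta_i(\max\{\alpha,2\})$ and $\theta=\min\{\gamma,\theta_1,\theta_2\}$.

**Theorem 3** *Let $\phi$ satisfy the $\phi$-assumptions and let $0<\beta\le B$.*

*(i) For every $L$ we have $\mathcal R(\widetilde P_n,B)=O(n^{-\Gamma})$. If $\alpha<3$, then for every $\delta>0$*

$$\mathcal R(\widetilde P_n,\beta)=O\left(n^{-\gamma}+n^{\delta-\theta_1}+n^{\delta-\theta_2}\right).$$

*If $\alpha\ge3$, the same bound holds with the additional term $n^{\delta-\theta_3}$.*

*(ii) If $L\ge L_0$ and $\widehat P_n$ is optimal at $B$, then*

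$$\limsup_{n\to\infty}\frac{\ln\mathcal R(\widehat P_n,\beta)}{\ln n}\ge-\theta .$$

*Hence for $\alpha\le3$ and $L\ge L_0$, the best exponent at $\beta$ among estimates optimal at $B$ is exactly $\theta$.*

For the approximation classes $\mathbb G_{n,m}$, the criterion is the quadratic bound itself.

**Theorem 4** *Let $\phi$ satisfy the $\phi$-assumptions. There exist an estimate $\widehat P_n$ and a constant $C$ such that, for all large $n$,*

$$\sup_{P\in\mathbb G_{n,m}}\mathsf E\,D_\phi(P,\widehat P_n)\le C\,\frac mn\qquad\text{for all } m\in\mathcal M_n,\tag{3}$$

*if and only if $\phi(t)=O(t^2)$ as $t\to\infty$. In this case $\widetilde P_n$ satisfies (3).*

**Remark 1** The exponent $\theta$ can be negative. For the power divergence of order 3 and $d=B=1$, we have $\theta_2=3\gamma-1/2$. Thus every estimate which is optimal for Lipschitz densities has unbounded maximal risk on $\mathbb F(\beta,L)$ for $\beta<1/5$, $L\ge L_0$.

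**Remark 2** For $\alpha>3$ the exponents in (i) and (ii) agree whenever $\theta_3\ge\theta$, in particular when $B\ge2\beta+d$. We do not determine the exponent in the other cases with $\alpha>3$. We also leave open whether optimality at $\beta=\beta_c$ is possible, and whether the factor $n^\delta$ in the additional term can be removed when $\alpha=3$.

**Remark 3** Let $P\in\mathbb F(\beta,L)$ with $\beta\le B/2$, and let $p$ be bounded away from zero. Then $\varepsilon_m(p)=O(m^{-2\beta/d})$. By Theorem 4, the same $\widetilde P_n$ has expected $\chi^2$-error $O(n^{-2\beta/(2\beta+d)})$. For $\beta=d=1$ this is the rate $n^{-2/3}$ of Györfi et al. (1998).

We first construct $\widetilde P_n$, then prove the upper bounds, and finally the lower bounds. Lemmas 2 and 4 are proved in the Appendix. The first of them provides a polynomial substitute for the rule "cell count plus one" of the Barron estimate.

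**Lemma 2** *Let $\mu$ be the uniform distribution on a cube $A$, and compute $H$ with respect to $\mu$. Let a Poisson process with intensity $\lambda\,d\mu$ be observed. There is an estimate $\sigma$ of $\lambda$, with values in a countable family of functions $\ge1$, which has the following property. If $|\sqrt\lambda-\sqrt{f_0}|\le1$ on $A$ for some $f_0\in V$ nonnegative on $A$, then*

$$W=1+H^2(\lambda,\sigma)+\sup_A\frac\lambda\sigma$$

*satisfies $\Pr(W>t)\le Ce^{-ct}$ for all $t>0$, where $C,c$ depend only on $r$.*

Let $\nu_1,\nu_2$ be independent Poisson variables with mean $N$. If the sample is extended to an infinite sequence, its first $\nu_1$ terms and its next $\nu_2$ terms form independent Poisson processes $\Pi_1,\Pi_2$ with intensity $Np$. On the negligible event $\nu_1+\nu_2>n$ we put $\widetilde P_n=Q$, so only $n$ observations are used.

For $m\in\mathcal M_n$, apply Lemma 2 to $\Pi_1$ on each $A\in\mathcal P_m$, where $\lambda=Np/m$. Put $s_m=\min\{N^2,m\sigma/N\}$ on $A$. Then

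$$m/N\le s_m\le N^2 .$$

The functions $s_m$ have only countably many possible realizations, so the choices made below cause no measurability problems.

The next lemma permits us to check from the data whether a function $s$ underestimates $p$.

**Lemma 3** *Let $S$ be a measure with density $s$, where $1/N\le s\le N^2$. Let $M$ be a scale, $\tau\ge N^{-4}$ and $C_1=64r$. There exist a partition $\mathcal T$ of $\mathcal X$ (up to a null set) and a function $v\ge0$, depending only on $s,M,\tau$, such that*

$$|\mathcal T|\le CM\ln^2N,\qquad\int v\le C\tau M\ln^2N+N^{-2},$$

*and such that for all densities $p\le N^2$ and all functions $u\ge s+v$*

$$\int_{\{p>C_1u,\ p>C_1\varepsilon_M(p)\}}\frac{p^2}{u}\le C\Delta,\qquad\text{where}\quad\Delta=\sum_{T\in\mathcal T}\frac{(P(T)-S(T))^2}{S(T)+\tau}.\tag{4}$$

**Proof.** There are at most $CM\ln N$ sets of the form $A\cap\{2^j\le s<2^{j+1}\}$, $A\in\mathcal P_M$, with positive measure. We work separately on each of them, denoted by $Z_0$.

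We construct sets $Z_0\supset Z_1\supset\dots$ with $Q(Z_{i+1})=Q(Z_i)/2$. Given $Z_i$, apply Lemma 1 to $\{f\in V:\int_{Z_i}|f|\le Q(Z_i)\}$ and put $F=\sum_j|f_j|$. The average of $F$ over $Z_i$ is at most $r$. By the Markov inequality we can therefore choose $Z_{i+1}\supset Z_i\cap\{F>2r\}$. Then

$$|f(x)|\le\frac{2r}{Q(Z_i)}\int_{Z_i}|f|\qquad\text{for all } f\in V,\ x\in Z_i\setminus Z_{i+1}.$$

The function $f$ attaining $\varepsilon=\varepsilon_M(p)$ satisfies $p\le2f+2\varepsilon$ and $f\le2p+2\varepsilon$. Hence $p\le8rP(Z_i)/Q(Z_i)+(8r+2)\varepsilon$ on $Z_i\setminus Z_{i+1}$. Denoting the domain of integration in (4) by $G$, we obtain

$$p\le16r\,\frac{P(Z_i)}{Q(Z_i)}\qquad\text{on } G\cap(Z_i\setminus Z_{i+1}).\tag{5}$$

Let $k$ be the first index with $S(Z_k)\le\tau$. Then $k\le C\ln N$. We include in $\mathcal T$ the sets $T_i=Z_i\setminus Z_{i+1}$ for $i<k$, and $T_k=Z_k$. Let $y_i$ be the term of $\Delta$ corresponding to $T_i$. With $k'=k+\lceil4\log_2N\rceil$, put

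$$v=0\ \text{ on } Z_0\setminus Z_k,\qquad v=\frac{\tau}{Q(Z_i)}\ \text{ on } Z_i\setminus Z_{i+1}\ \ (k\le i<k'),\qquad v=N^2\ \text{ on } Z_{k'} .$$

The bounds on $|\mathcal T|$ and $\int v$ follow.

Let $i<k$. Since $s$ varies on $Z_0$ by a factor of at most 2, (5) gives $p/u\le32rP(Z_i)/S(Z_i)$ on $G\cap T_i$. If this set is nonempty, then $P(Z_i)>2S(Z_i)$ by the choice of $C_1$. Thus in all cases

$$\int_{G\cap T_i}\frac{p^2}u\le128r\,\frac{(P(Z_i)-S(Z_i))^2}{S(Z_i)}.\tag{6}$$

For $i\le l\le k$ we have $S(Z_l)\le2^{1+i-l}S(Z_i)$. Together with $\tau<S(Z_{k-1})$, this gives $S(T_l)+\tau\le6\cdot2^{i-l}S(Z_i)$. Consequently

$$\frac{(P(Z_i)-S(Z_i))^2}{S(Z_i)}\le6\left(\sum_{l=i}^k2^{(i-l)/2}\sqrt{y_l}\right)^2\le C\sum_{l=i}^k2^{(i-l)/2}y_l .$$

The sum of (6) over $i<k$ is therefore at most $C\sum_ly_l$.

It remains to treat $T_k$. The set $G$ misses $Z_{k'}$, because $u\ge N^2\ge p$ there. By (5) and the definition of $v$, we have $p/u\le16rP(T_k)/\tau$ on $G\cap T_k$. If this set is nonempty, then $P(T_k)>4\tau\ge4S(T_k)$, and so

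$$\int_{G\cap T_k}\frac{p^2}u\le16r\,\frac{P(T_k)^2}\tau\le Cy_k .$$

Summing over the sets $Z_0$ proves (4). □

Put $\ell=\exp\sqrt{\ln N}$. This grows faster than all powers of $\ln N$ and more slowly than all positive powers of $N$. For $m\in\mathcal M_n$ and each scale $M\in[m,N^2]$, apply Lemma 3 with

$$s=s_m,\qquad\tau=\frac m{\ell NM}.$$

Denote the resulting objects by $\mathcal T_{m,M}$, $v_{m,M}$ and $\Delta_{m,M}$. With $Y_T$ the number of points of $\Pi_2$ in $T$, define

$$\widehat\Delta_{m,M}=\sum_{T\in\mathcal T_{m,M}}\frac{(Y_T-NS(T))^2-Y_T}{N^2(S(T)+\tau)},\qquad\rho_{m,M}=\frac1N\left(m+\ell^3\,\frac Mm\right),$$

$$\widehat J_m=\frac1N\sum_{X\in\Pi_2}\frac1{s_m(X)},\qquad J_m=\int\frac p{s_m}.$$

**Lemma 4** *Outside a negligible event, for all these $m$ and $M$,*

$$|\widehat\Delta_{m,M}-\Delta_{m,M}|\le\tfrac12(\Delta_{m,M}+\rho_{m,M}),\qquad|\widehat J_m-J_m|\le\tfrac12(J_m+1).$$

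Choose $\kappa$, depending only on $r$, such that $\mathsf EW^2\le\kappa-1$ in Lemma 2. A scale $m\in\mathcal M_n$ is *accepted* if

$$\begin{aligned}
&H^2(s_m,s_M)\le7\kappa M/N&&\text{for all } M\in\mathcal M_n,\ M>m,\\
&\widehat\Delta_{m,M}\le7\kappa\rho_{m,M}&&\text{for all scales } M\in[m,N^2],\\
&\widehat J_m\le7\kappa .
\end{aligned}\tag{7}$$

If no scale is accepted, put $\widetilde P_n=Q$. Otherwise let $m$ be the smallest accepted scale. Define $\widetilde P_n$ by the density $\widetilde p_n=u/\int u$, where

$$u=\max_{M\in\mathcal M_n,\,M\ge m}w\left(\frac Mm\right)s_M+\sum_{m\le M\le N^2}v_{m,M},\qquad w(x)=\frac1{x\log_2^2(2x)},$$

and the sum runs over scales. Since $w(1)=1$, we have $u\ge s_m+v_{m,M}\ge m/N$.

To analyze this estimate, let $P\in\mathbb G_{n,m_*}$ for some $m_*\in\mathcal M_n$. The function $f$ attaining $\varepsilon_{m_*}(p)\le1$ has integral at most 4. By the equivalence of norms on $V$, it is bounded by $Cm_*$. Hence $p\le2f+2\le N^2$.

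Further, Lemma 2 applies on all cubes of every scale $M\in\mathcal M_n$ with $M\ge m_*$. For each such $M$ it yields independent variables $W_A\ge1$, $A\in\mathcal P_M$, with bounded moments of all orders, such that

$$\int_A(\sqrt p-\sqrt{s_M})^2\le\frac{W_A}N,\qquad p\le W_As_M\ \text{ on } A.\tag{8}$$

Truncation at $N^2$ does not affect these inequalities, because $p\le N^2$. By the Rosenthal and Markov inequalities, the event $\sum_AW_A^2>\kappa M$ has probability $O(M^{-k})$ for every $k$. It is therefore negligible. Outside this event, (8) gives

$$H^2(p,s_M)\le\frac{\kappa M}N,\qquad\int\frac{(p-s_M)^2}{s_M}\le\frac{4\kappa M}N,\qquad J_M\le\kappa.\tag{9}$$

Let $\Omega$ be the event that $\nu_1+\nu_2\le n$, that (9) holds for all these $M$, and that the inequalities of Lemma 4 hold. Its complement is negligible.

**Lemma 5** *Let $P\in\mathbb G_{n,m_*}$ with $m_*\in\mathcal M_n$. On $\Omega$ the smallest accepted scale $m$ exists and satisfies $m\le m_*$. With $\mathcal E=\{p>C_1u\}$, we have on $\Omega$, for all scales $M\in[m,N^2]$,*

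$$\int\frac pu\le C,\qquad\int_{\mathcal E\cap\{p>C_1\varepsilon_M(p)\}}\frac{p^2}u\le C\rho_{m,M}.\tag{10}$$

*If $\phi$ satisfies the $\phi$-assumptions and $\phi(t)=O(t^a)$ with $a\ge2$, then*

$$\mathsf E\,D_\phi(P,\widetilde P_n)\le C\,\frac{m_*}N+C\,\mathsf E\left(\boldsymbol I_\Omega\int_{\mathcal E}\frac{p^a}{u^{a-1}}\right).\tag{11}$$

**Proof.** We work on $\Omega$. By the Schwarz inequality and (9),

$$\Delta_{m_*,M}\le\int\frac{(p-s_{m_*})^2}{s_{m_*}}\le4\kappa\rho_{m_*,M}.$$

Together with (9) and Lemma 4, this shows that $m_*$ satisfies (7). Hence $m\le m_*$. For the accepted scale $m$, Lemma 4 gives $J_m\le14\kappa+1$ and $\Delta_{m,M}\le(14\kappa+1)\rho_{m,M}$. Now (10) follows from Lemma 3.

For $M>m$ we have $w=w(M/m)\le1/8$, and therefore

$$(ws_M-s_m)_+\le3w(\sqrt{s_M}-\sqrt{s_m})^2 .$$

The first condition in (7) and the bound on $\int v$ in Lemma 3 imply

$$H^2(u,s_m)\le\int(u-s_m)\le C\,\frac mN\sum_{j\ge1}\frac1{(1+jd)^2}+C\,\frac{m\ln^3N}{\ell N}+C\,\frac{\ln N}{N^2}\le C\,\frac mN .$$

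By the triangle inequality through $s_{m_*}$ and $s_m$, we get $H^2(p,u)\le Cm_*/N$.

Put $z=\int u$. Then $H(u,\widetilde p_n)=|\sqrt z-1|\le H(p,u)$. So $H^2(p,\widetilde p_n)\le Cm_*/N$, and $z\le C_2$ for a constant $C_2\ge1$. Applying (2) with $T=C_1C_2$ gives the bound (11) for the contribution of $\Omega$.

Off $\Omega$ we still have $\widetilde p_n\ge cN^{-3}$ and $p\le N^2$. The divergence is thus at most a fixed power of $N$, and this event contributes $O(1/N)$. □

**Proof of Theorem 4, sufficiency.** Let $P\in\mathbb G_{n,m_*}$. By (10), on $\Omega$

$$\int_{\mathcal E}\frac{p^2}u\le C_1\varepsilon_{m_*}(p)\int\frac pu+C\rho_{m,m_*}\le C\,\frac{m_*}N,$$

because $\ell^3\le N^{1-\Gamma}\le m\le m_*$. It remains to apply (11) with $a=2$. □

**Proof of Theorem 3 (i).** Put $b=\beta/d$. By (1), $C_1\varepsilon_M(p)\le h_M$ on $\mathbb F(\beta,L)$, where $h_M=C_3M^{-b}$ and $C_3\ge1$. Let $m_*$ be the smallest scale with $h_{m_*}\le m_*/n$. Then

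$$m_*\asymp N^{1-\gamma},\qquad m_*\in\mathcal M_n,\qquad\mathbb F(\beta,L)\subset\mathbb G_{n,m_*}.\tag{12}$$

Fix $a>\max\{\alpha,2\}$ and $\eta>0$, and work on $\Omega$. Put $x=m_*/m$, so that $1\le x\le CN^{\Gamma-\gamma}$. Let $M_*$ be the largest scale not exceeding $(mN)^{1-\gamma}$. Then $m_*\le M_*\le N^2$ and $h_{M_*}\asymp M_*/(mN)\asymp(mN)^{-\gamma}$. Consider

$$\Psi(M)=\left(\frac{Nh_M}m\right)^{a-2}\frac M{mN}.$$

Since $m\ge N^{1-\Gamma}$,

$$\Psi(m_*)\asymp\frac{x^{a-1}}N\le CN^{-\theta_1(a)},\qquad\Psi(M_*)\asymp\left(\frac Nm\right)^{a-2}(mN)^{-\gamma(a-1)}\le CN^{-\theta_2(a)}.\tag{13}$$

We split the integral in (11) into four parts.

*Part 1: $p\le h_{M_*}$.* Here $p^a/u^{a-1}\le h_{M_*}(Nh_{M_*}/m)^{a-2}\,p/u$. By (10), this part is at most $C\Psi(M_*)$.

*Part 2: $h_{M_*}<p\le h_{m_*}$.* This set is the union of the layers $h_M<p\le2^\beta h_M$ over the scales $m_*<M\le M_*$. On such a layer $p/u\le CNh_M/m$. By (10), its contribution is at most

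$$C\left(\frac{Nh_M}m\right)^{a-2}\frac mN+C\ell^3\Psi(M).$$

The first terms decrease geometrically with $M$. The function $\Psi$ is a power of $M$, so it is largest at an endpoint. Since there are $O(\ln N)$ layers, this part is at most

$$Cx^{a-2}\,\frac mN+C\ell^4\big(\Psi(m_*)+\Psi(M_*)\big).$$

*Part 3: $p>h_{m_*}$ and $p\le2x^\eta s_{m_*}$.* Since $u\ge w(x)s_{m_*}$, here $p/u\le Cx^{1+2\eta}$. By (10), this part is at most

$$Cx^{(1+2\eta)(a-2)}\,\frac{m+\ell^3x}N .$$

*Part 4: $p>h_{m_*}$ and $p>2x^\eta s_{m_*}$.* Consider such a point in a cube $A\in\mathcal P_{m_*}$. By (8), $x^\eta\le W_A$, and so $p/u\le W_A/w(x)\le CW_A^{1+2/\eta}$. Also $p\le12(\sqrt p-\sqrt{s_{m_*}})^2$. By (8) again, this part is at most $CN^{-1}\sum_AW_A^k$ for a constant $k$. Its expectation is at most $Cm_*/N$.

By (11) and (13), if $a-\max\{\alpha,2\}$ and $\eta$ are small enough,

$$\mathcal R(\widetilde P_n,\beta)\le CN^{-\gamma}\max_{1\le x\le CN^{\Gamma-\gamma}}x^{(1+2\eta)(a-2)-1}+CN^{\delta-\theta_1}+CN^{\delta-\theta_2}.$$

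If $\alpha<3$, the exponent of $x$ can be made negative, and the maximum equals 1. If $\alpha\ge3$, the first term is $O(N^{\delta-\theta_3})$.

Finally, let $\beta=B$. Then the maximum is bounded for every $\alpha$, and $\theta_1,\theta_2>\Gamma$. Taking $\delta$ small gives $\mathcal R(\widetilde P_n,B)=O(n^{-\Gamma})$. □

**Proof of Theorem 1.** The upper bound is Theorem 3 (i) with $B$ replaced by $\beta$.

The lower bound is Assouad's standard argument (see Tsybakov (2009)). Take a nonzero smooth function supported inside the unit cube, with integral 0 and absolute value at most $1/2$. Let $\chi_1,\dots,\chi_M$ be its copies, of the same height, on $M\asymp n^{1-\gamma}$ congruent cubes partitioning $\mathcal X_0$. For $h=c_1M^{-\beta/d}$ with small $c_1$, the densities

$$p_\omega=(1-h)g+h\Big(1+\sum_j\omega_j\chi_j\Big),\qquad\omega\in\{-1,1\}^M,$$

define members of $\mathbb F(\beta,L_0)$.

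Changing $\omega_j$ changes $p_\omega$ only on the $j$-th cube, by a squared Hellinger distance of order $h/M\asymp1/n$. The overlap of the two corresponding sample distributions is thus bounded away from zero. By the triangle inequality, the $j$-th cube contributes at least $c/n$ to the average over $\omega$ of the squared Hellinger risk of any estimate. Summing over $j$ and using (2) gives the lower bound $cM/n\asymp n^{-\gamma}$. □

For the remaining lower bounds, fix a smooth function $\psi\ge0$ on $\mathbb R^d$ whose integer translates sum to 1, which is supported in $[-3/4,3/4]^d$, and which equals 1 on $[-1/4,1/4]^d$. For $M=k^d$, $k\ge8$, let $\psi_1,\dots,\psi_M$ be the functions $\psi(kx-i)$, $i\in\{0,\dots,k-1\}^d$, periodized modulo 1.

Then $\sum\psi_j=1$ and $\int\psi_j=1/M$. Each $\psi_j$ equals 1 on a set $U_j$ of measure $2^{-d}/M$, and these sets are disjoint. At least $c_0M$ of them lie in $\mathcal X_0$, where $c_0=4^{-d}$.

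For $h>0$ and a set $\mathcal K\subset\{1,\dots,M\}$ of $K\ge1$ indices, with $t=Kh/M\le1$, define the densities

$$p_0=(1-t)g+t,\qquad p_{\mathcal K}=(1-t)g+h\sum_{j\in\mathcal K}\psi_j .$$

**Lemma 6** *There is $c_2\in(0,1)$, depending only on $d$, with the following property. Suppose that $\widehat P_n(\mathcal X_0)\le e_n$ with probability at least $1/2$ under $P_0$, and that*

$$K\le c_2M,\qquad n^2t^2\le c_2K,\qquad1\le R\le c_2h/e_n .$$

*Then there is a set $\mathcal K$ of size $K$ such that, with probability at least $c_2$ under $P_{\mathcal K}$,*

$$D_\phi(P_{\mathcal K},\widehat P_n)\ge c_2\,t\,\frac{\phi(R)}R .$$

**Proof.** Let $\mathcal K$ be uniformly distributed. Generate each observation through a label. The label is 0 with probability $1-t$, and then the observation has density $g$. A label $j\ge1$ produces an observation with density $M\psi_j$. The nonzero labels are uniform on $\{1,\dots,M\}$ under $P_0$, and uniform on $\mathcal K$ under $P_{\mathcal K}$.

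Condition on the positions of the nonzero labels and on these labels being distinct. Then the sample has the same law under $P_0$ as under the mixture over $\mathcal K$. In either model a nonzero label is repeated with probability at most $n^2t^2/(2K)$. Hence, under the mixture, $\widehat P_n(\mathcal X_0)\le e_n$ with probability at least $1/2-c_2$.

The expected number of nonzero labels is $nt\le\sqrt{c_2}\,K$. For small $c_2$, therefore, with probability at least $1/4$ both $\widehat P_n(\mathcal X_0)\le e_n$ holds and at most $K/2$ indices appear as labels. Condition on such a labelled sample and on the randomization of the estimate.

Call $j$ *light* if $\widehat P_n(U_j)\le2e_n/(c_0M)$. At least $c_0M/2$ indices are light, and at least $c_0M/4$ of these have not appeared. The unobserved part of $\mathcal K$ has at least $K/2$ elements and is a uniform subset of the indices that have not appeared. So the number of light indices in $\mathcal K$ has conditional mean at least $c_0K/8$. Being at most $K$, this number is at least $c_0K/16$ with conditional probability at least $c_0/16$.

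For a light $j\in\mathcal K$ and small $c_2$,

$$P_{\mathcal K}(U_j)\ge2^{-d}h/M\ge R\,\widehat P_n(U_j).$$

Consider the divergence reduced to the sets $U_j$ and the complement of their union. All its terms are nonnegative. Since $\phi(y)/y$ is nondecreasing for $y\ge1$, each light $j\in\mathcal K$ contributes at least $2^{-d}(h/M)\phi(R)/R$. This proves the assertion under the mixture, and hence for some $\mathcal K$. □

By (2), $\widehat P_n(\mathcal X_0)\le2t+CD_\phi(P_0,\widehat P_n)$. Moreover $P_0\in\mathbb F(B,L_0)$. Suppose that $\widehat P_n$ has maximal risk $O(n^{-\Gamma})$ on this class. By the Markov inequality, the first hypothesis of Lemma 6 then holds with

$$e_n=C_4n^{-\Gamma}\qquad\text{whenever } t\le n^{-\Gamma},\tag{14}$$

for a constant $C_4\ge1$.

**Proof of Theorem 3 (ii).** By Theorem 1, the upper limit is at least $-\gamma$. If $\alpha\le2$ this suffices, because $\theta_1(2)=1-\Gamma+\gamma$ and $\theta_2(2)=(2-\Gamma)\gamma$ both exceed $\gamma$.

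Let $\alpha>2$, and put $h=c_1M^{-\beta/d}$. The supports of the $\psi_j$ have bounded overlap. Hence $\|h\sum_{\mathcal K}\psi_j\|_\beta\le1$ for small $c_1$, and all $P_{\mathcal K}$ belong to $\mathbb F(\beta,L_0)$. Given $K$, let $M$ be the smallest $d$-th power for which $t=Kh/M\le\sqrt{c_2K}/n$. Then $t\asymp\sqrt K/n$ and $h\asymp(n\sqrt K)^{-\gamma}$. We make two choices:

$$\begin{aligned}
K&=1:&t&\asymp n^{-1},&h/e_n&\asymp n^\nu,\quad\nu=\Gamma-\gamma;\\
K&=\lfloor n^{2-2\Gamma}\rfloor:&t&\asymp n^{-\Gamma},&h/e_n&\asymp n^\nu,\quad\nu=\Gamma-(2-\Gamma)\gamma .
\end{aligned}$$

They correspond to $\theta_1$ and $\theta_2$ respectively, and in both cases $t\le n^{-\Gamma}$. If $\nu\le0$, the corresponding $\theta_i$ is at least $\gamma$, and nothing needs to be proved.

If $\nu>0$, then $K/M=t/h\to0$. Lemma 6 and (14) give

$$\mathcal R(\widehat P_n,\beta)\ge c_2^2\,t\,\frac{\phi(R)}R\qquad\text{for all } 1\le R\le cn^\nu .$$

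Choose $R_j\to\infty$ with $\phi(R_j)=R_j^{\alpha+o(1)}$, and let $n_j$ be the smallest $n$ with $cn^\nu\ge R_j$. Along the sequence $n_j$, the lower bound equals $t\,n^{\nu(\alpha-1)+o(1)}$. This is $n^{-\theta_1+o(1)}$ for the first choice of $K$, and $n^{-\theta_2+o(1)}$ for the second. □

**Proof of Theorem 2.** If $\alpha\le2$, then $\theta_1,\theta_2>\gamma$, and Theorem 3 (i) applies with small $\delta$. If $\alpha>2$, direct calculation gives

$$\theta_1-\gamma=\frac{d\,[(\alpha-1)\beta+d-(\alpha-2)B]}{(B+d)(\beta+d)},\qquad\theta_2-\gamma=\frac{d\,[(2\alpha-3)\beta-(\alpha-2)B]}{(B+d)(\beta+d)}.$$

Thus $\min\{\theta_1,\theta_2\}-\gamma$ has the sign of $\beta-\beta_c$. Since $\beta_c>0$, all the assertions follow from Theorem 3. □

**Proof of Theorem 4, necessity.** Suppose that (3) holds. By (12) with $\beta=B$, the estimate has maximal risk $O(n^{-\Gamma})$ on $\mathbb F(B,L_0)$, so (14) applies.

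Fix $R\ge1$, take $n$ large and put $h=Re_n/c_2$. Choose $K$ and $M=k^d$ such that $n^{-\Gamma}/2\le t\le n^{-\Gamma}$, with both so large that $n^2t^2\le c_2K$. Then $K/M=t/h\le c_2$, and Lemma 6 applies.

Since $|p_{\mathcal K}-p_0|\le h$, we have $\varepsilon_m(p_{\mathcal K})\le2h+2\varepsilon_m(p_0)$. By (1), all $P_{\mathcal K}$ therefore belong to $\mathbb G_{n,m}$ for some $m\in\mathcal M_n$ with $m\le CRn^{1-\Gamma}$, where $C$ does not depend on $R$. Comparing Lemma 6 with (3), we get

$$\frac{c_2^2}2\,n^{-\Gamma}\,\frac{\phi(R)}R\le CRn^{-\Gamma}.$$

Hence $\phi(R)\le CR^2$ for all $R\ge1$. □

## Appendix

Here we prove the two lemmas concerning Poisson processes.

**Proof of Lemma 2.** Integrals are taken with respect to $\mu$, and constants depend only on $r$. Let $V_1=\{f\in V:f\ge1\text{ on }A\}$. For $q\in V_1$ and $t\ge1$, the set

$$K_t(q)=\{f\in V_1:H^2(f,q)\le t\}$$

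is compact and convex. Apply Lemma 1 to $K_t(q)-q$ and put $F=\sum|f_i|$. Then $|f-q|\le F$ for all $f\in K_t(q)$.

We have $f_i^2/(q+|f_i|)\le4(\sqrt{q+f_i}-\sqrt q)^2$, and the map $y\mapsto y/\sqrt{q+y}$ is subadditive on $[0,\infty)$. So the Minkowski inequality gives

$$\int\frac{F^2}{q+F}\le4r^2t.\tag{15}$$

Suppose that the coefficients of $f,f'\in K_t(q)$ differ by at most $\delta\le1$, so that $|f-f'|\le\delta F$. Then

$$(\sqrt f-\sqrt{f'})^2\le\frac{3\delta F^2}{q+F}.$$

Indeed, where $F\ge q/2$, the left side is at most $\delta F$. Where $F<q/2$, it is at most $\delta^2F^2/f$, and $f\ge(q+F)/3$. By (15), $H^2(f,f')\le12r^2t\delta$. Dividing the cube of coefficients into small cubes, we see that a subset of $K_t(q)$ with mutual $H$-distances greater than 1 has at most $Ct^r$ elements.

Let $\mathcal N$ be a maximal subset of $V_1$ with mutual $H$-distances greater than 1. It is countable. For $q\in\mathcal N$ put $\bar q=q+F$, where $F$ corresponds to $t=1$. Then

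$$H(\bar q,q)\le2r,\qquad f\le\max\{1,H^2(f,q)\}\,\bar q\quad\text{for all } f\in V_1.\tag{16}$$

The first inequality follows from (15). For the second, put $t=\max\{1,H^2(f,q)\}$. By convexity $q+(f-q)/t\in K_1(q)$, and hence $f/t\le\bar q$.

Let $\widehat q\in\mathcal N$ maximize the Poisson likelihood of the intensity $\bar q$. Ties are broken by a fixed enumeration, and a fixed element is used if no maximizer exists. Let $\sigma$ be the function $\bar q$ belonging to $\widehat q$.

Put $f=f_0+1$. Then $\lambda\le2f$ and $H(\lambda,f)\le2$. Choose $q_0\in\mathcal N$ with $H(f,q_0)\le1$. By (16), $\lambda\le2\bar q_0$ and $H(\lambda,\bar q_0)\le3+2r$, so

$$\int\frac{(\lambda-\bar q_0)^2}{\bar q_0}\le C.$$

The exponential of this integral is the second moment, under $\bar q_0$, of the likelihood ratio of the two Poisson processes. By the Schwarz inequality, $\Pr_\lambda(\cdot)\le C\Pr_{\bar q_0}(\cdot)^{1/2}$.

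Now apply the Markov inequality to the square root of a likelihood ratio. Under $\bar q_0$, the likelihood of $\bar q$ is at least that of $\bar q_0$ with probability at most

$$\exp\{-H^2(\bar q,\bar q_0)/2\}\le C\exp\{-H^2(q,q_0)/4\}.$$

By the counting bound above, the sum of these probabilities over all $q\in\mathcal N$ with $H^2(q,q_0)>t$ is at most $Ce^{-t/8}$. Thus a maximizer exists almost surely, and

$$\Pr\nolimits_\lambda\big(H^2(\widehat q,q_0)>t\big)\le Ce^{-t/16}.$$

Finally, (16) implies $W\le C(1+H^2(\widehat q,q_0))$. □

**Proof of Lemma 4.** Condition on $\Pi_1$. There are $O(\ln^2N)$ pairs $(m,M)$, so it suffices to treat one of them.

The variable $m\widehat J_m$ is a Poisson integral of a function with values in $[0,1]$, and its mean is $mJ_m$. By the Bernstein inequality, the second assertion fails with probability at most $2e^{-cm}$, which is negligible.

For the first assertion, put $\Theta=N(\Delta_{m,M}+\rho_{m,M})$. For $T\in\mathcal T=\mathcal T_{m,M}$ write, omitting the index $T$,

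$$\lambda=NP(T),\quad\delta=\lambda-NS(T),\quad\omega=N(S(T)+\tau),\quad y=\delta^2/\omega,\quad\xi=Y-\lambda .$$

Then $N(\widehat\Delta_{m,M}-\Delta_{m,M})=\sum_T\zeta$, where the variables $\zeta=(2\delta\xi+\xi^2-Y)/\omega$ are independent and centered. From $\Theta\ge m+\ell^3M/m$ we get

$$\sum_Ty\le\Theta,\qquad\frac1\omega\le\frac\Theta{\ell^2},\qquad|\mathcal T|\le\ell M\le\frac{\Theta^2}{\ell^2},\qquad\frac\lambda\omega\le1+\sqrt{\frac y\omega}\le\frac{2\Theta}\ell .$$

Put $z=(\delta^2\lambda+\lambda^2)/\omega^2=y\lambda/\omega+(\lambda/\omega)^2$. These bounds imply

$$\sum_Tz\le\frac{6\Theta^2}\ell,\qquad\frac{|\delta|(1+\sqrt\lambda)+1+\lambda}\omega\le\sqrt{\frac y\omega}+\frac1\omega+2\sqrt z\le\frac{C\Theta}{\sqrt\ell}.\tag{17}$$

For integers $k\ge2$, with an absolute constant $C$,

$$\mathsf E|\xi|^k\le(Ck)^k\lambda(1+\sqrt\lambda)^{k-2},\qquad\mathsf E|\xi^2-Y|^k\le(Ck)^{2k}\lambda^2(1+\lambda)^{k-2}.$$

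For $\lambda\ge1$, both follow from the standard bound $\|\xi\|_k\le Ck\sqrt\lambda$. For $\lambda<1$, they follow by summing the Poisson series, since $|\xi^2-Y|\le2\lambda$ when $Y\le1$ and $|\xi^2-Y|\le Y^2$ otherwise. Together with (17), they give

$$\mathsf E|\zeta|^k\le(Ck)^{2k}\,z\,(\Theta/\sqrt\ell)^{k-2}.$$

We use the Rosenthal inequality in the form

$$\Big\|\sum\zeta\Big\|_k\le Ck\left[\Big(\sum\mathsf E\zeta^2\Big)^{1/2}+\Big(\sum\mathsf E|\zeta|^k\Big)^{1/k}\right],$$

valid for independent centered variables with an absolute $C$ (Johnson et al. (1985)). It yields $\|\sum\zeta\|_k\le Ck^3\Theta/\sqrt\ell$. Hence

$$\Pr\Big(\Big|\sum\zeta\Big|>\Theta/2\Big)\le(Ck^3/\sqrt\ell)^k .$$

For $k=\lceil\ln N\rceil$, this is eventually smaller than any fixed power of $1/N$. □

## References

Acharya, J., Daskalakis, C. and Kamath, G. (2015) *Optimal testing for properties of distributions*, Advances in Neural Information Processing Systems 28.

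Barron, A. R. (1988) *The convergence in information of probability density estimators*, IEEE Int. Symp. Inform. Theory, Kobe.

Barron, A. R., Birgé, L. and Massart, P. (1999) *Risk bounds for model selection via penalization*, Probab. Theory Related Fields 113, pp. 301-413.

Barron, A. R., Györfi, L. and van der Meulen, E. C. (1992) *Distribution estimation consistent in total variation and in two types of information divergence*, IEEE Trans. Inform. Theory 38, pp. 1437-1454.

Berlinet, A., Vajda, I. and van der Meulen, E. C. (1998) *About the asymptotic accuracy of Barron density estimates*, IEEE Trans. Inform. Theory 44, pp. 999-1009.

Bilodeau, B., Foster, D. J. and Roy, D. M. (2023) *Minimax rates for conditional density estimation via empirical entropy*, Ann. Statist. 51; arXiv:2109.10461.

Birgé, L. (1986) *On estimating a density using Hellinger distance and some other strange facts*, Probab. Theory Related Fields 71, pp. 271-291.

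Bousquet, O., Kane, D. and Moran, S. (2019) *The optimal approximation factor in density estimation*, Conference on Learning Theory; arXiv:1902.05876.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026) *Ratio covers of convex sets and optimal mixture density estimation*, arXiv:2602.16142.

Csiszár, I. (1967) *Information-type measures of difference of probability distributions and indirect observations*, Studia Sci. Math. Hungar. 2, pp. 299-318.

Dunagan, J. and Vempala, S. (2004) *Optimal outlier removal in high-dimensional spaces*, J. Comput. System Sci. 68, pp. 335-373.

Goldenshluger, A. and Lepski, O. (2014) *On adaptive minimax density estimation on $\mathbb R^d$*, Probab. Theory Related Fields 159, pp. 479-543.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E. C. (1998) *Distribution estimates consistent in $\chi^2$-divergence*, Statistics 32, pp. 31-57.

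Hobza, T. (preprint) *On the consistency in divergence for a class of nonparametric distribution estimates*, Institute of Information Theory and Automation, Prague.

Johnson, W. B., Schechtman, G. and Zinn, J. (1985) *Best constants in moment inequalities for linear combinations of independent and exchangeable random variables*, Ann. Probab. 13, pp. 234-253.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A. T. (2015) *On learning distributions from their samples*, Conference on Learning Theory.

Lepski, O. V. (1991) *Asymptotically minimax adaptive estimation I: Upper bounds. Optimally adaptive estimates*, Theory Probab. Appl. 36, pp. 682-697.

Liese, F. and Vajda, I. (1987) *Convex Statistical Distances*, Teubner, Leipzig.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, Springer, New York.

Vajda, I. and van der Meulen, E. C. (2001) *Optimization of Barron density estimates*, IEEE Trans. Inform. Theory 47, pp. 1867-1883.

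Yang, Y. and Barron, A. R. (1999) *Information-theoretic determination of minimax rates of convergence*, Ann. Statist. 27, pp. 1564-1599.
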